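\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\DA}{\textit{Do-All}}
\newcommand{\Bal}{\textsc{Balance}}
\newcommand{\Done}{\texttt{Done}}
\newcommand{\Halt}{\texttt{Halt}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Do-All by Approximate Agreement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \DA\ problem, $p$ synchronous message-passing processors must perform $t$ independent tasks despite crashes.
Chlebus, G\k{a}sieniec, Kowalski and Schwarzmann proved three upper bounds for this problem using three algorithms, two of them nonconstructive.
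We derive all three bounds, in the same model, from one constructive deterministic procedure with a short analysis.
For a known bound $f<p$ on the number of crashes, we obtain work $\cO(t+p\log^2p)$, with $\cO((p/(p-f))^2)$ messages per unit of work.
When it is known only that some processor survives, we obtain work plus messages $\cO(t+p^{5/3}\log^2p)$.
The processors agree approximately on which tasks remain and then divide these tasks by rank.
The only external result used is a construction of Ramanujan graphs.
\end{abstract}

\section{Introduction}

The \DA\ problem asks $p$ processors to perform $t$ tasks while an adversary crashes up to $p-1$ of the processors.
The cost of a solution has two parts.
Its \emph{work} $\cW$ counts the steps of all processors that have not crashed, idle steps included.
Its \emph{communication} $\cM$ counts point-to-point messages.
The sum $\cW+\cM$ is the \emph{effort}.

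The problem would be easy if all processors had the same list of outstanding tasks: processor~$v$ would start at fraction $v/p$ of the way down the list.
But a processor that crashes during a multicast informs only some of the recipients.
The lists then differ, a task has different ranks on different lists, and processors duplicate each other's work.
Exact agreement on one list takes too many rounds.

We use approximate agreement, which is fast.
Each processor marks a task with $1$ if it considers the task outstanding and with $0$ otherwise.
The processors average these marks until they nearly coincide, and take prefix sums of the marks as ranks.
A task that nobody has performed keeps the mark~$1$.
A disputed task may get a fractional mark, but it then shifts everybody's ranks by almost the same amount.
So the easy division of labor works after all.

\paragraph{Our results.}

Chlebus, G\k{a}sieniec, Kowalski and Schwarzmann~\cite{CGKS} proved three theorems on deterministic solutions.
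Their Theorem~1 gives work $\cO(t+p\log p\,(\sqrt{p\log p}+\sqrt{t\log t}\,))$ constructively, and their Theorem~2 gives work $\cO(t+p\log^2p)$ nonconstructively.
Both assume a known bound $f<p$ on the number of crashes, and both algorithms have $\cM=\cO((p/(p-f))^{3.31}\,\cW)$.
Their Theorem~3 gives effort $\cO(t+p^{1.77})$ nonconstructively, with no known bound on the number of crashes.
We prove the following in their model, which is synchronous and lets a message carry a whole local state.

\begin{itemize}
\item[\sf I.]
For each known $f<p$, there is a constructive deterministic algorithm with $\cW=\cO(t+p\log^2p)$ and $\cM=\cO((p/(p-f))^2\,\cW)$ in executions with at most $f$ crashes.
It is correct whenever one processor survives (Theorem~\ref{thm:work}).
This implies Theorems~1 and~2 of~\cite{CGKS}, with their communication bounds and corollaries.

\item[\sf II.]
There is a constructive deterministic algorithm with effort $\cO(t+p^{5/3}\log^2p)$ whenever one processor survives (Theorem~\ref{thm:effort}).
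This implies Theorem~3 of~\cite{CGKS}.
\end{itemize}

The main contribution is the proof.
It consists of one expansion estimate, an interval-halving argument, and a count of disjoint intervals.
It needs none of the following ingredients of~\cite{CGKS}: nested compact subgraphs, the classification of epochs, random permutations and their derandomization, restricted adversaries, checkpointing, and a second \DA\ algorithm as a subroutine.

\paragraph{Previous and related work.}

Dwork, Halpern and Waarts~\cite{DHW} introduced the problem.
The measure of work used here comes from Kanellakis and Shvartsman~\cite{KS}, and De~Prisco, Mayer and Yung~\cite{DMY} applied it to message passing.
Georgiou, Kowalski and Shvartsman~\cite{GKS} obtained effort $\cO(t+p^{1+\varepsilon})$ from a gossip algorithm built on expanders and nonconstructive permutations; see~\cite{KMS} for explicit permutations.
Their effort bound is better than result~II, whose interest lies in its proof.
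Their work bound, $\cO(t+p\min\{f+1,\log^3p\})$, does not give result~I.
Recently, Fischer and Gelles~\cite{FG} showed how to perform the tasks in $\cO(\lceil t/p\rceil\log p)$ rounds when at most a fixed fraction of the processors crash.
They use all-to-all communication with short messages, and set families obtained by the probabilistic method.

Most of our ingredients have earlier sources.
From~\cite{CGKS} we take expander overlays tuned to $p-f$, the selection of tasks by rank, the treatment of notifications as tasks, the batching of tasks, and the change of algorithm when few processors remain.
Approximate agreement by discarding extreme values is due to Dolev et al.~\cite{DLPSW}, and the midpoint rule appears in Welch and Lynch~\cite{WL}.
Okun~\cite{Okun} used approximate agreement on ranks to solve renaming; this is the closest precedent we know for our main step.
Finding a dense core of a damaged expander by deleting nodes goes back to Upfal~\cite{Upfal}.
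Silencing a processor that hears too few neighbors is the local probing of Chlebus, Kowalski and Strojnowski~\cite{CKS}.
Kowalski and Olkowski~\cite{KO} average values on an expander with a small fraction of faulty nodes, and then remove outliers by taking medians.
Our Lemma~\ref{lem:agree} removes outliers by the same kind of argument.
It does not try to preserve the mean, and it allows most processors to crash.

\paragraph{Document structure.}

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:graphs} builds the overlay graph.
Section~\ref{sec:design} presents and analyzes the procedure.
Sections~\ref{sec:work} and~\ref{sec:effort} set its parameters to obtain results I and~II.
Section~\ref{sec:conclusion} states what is left unresolved.

\section{Model and Technical Preliminaries}
\label{sec:model}

\paragraph{Processors and failures.}

The processors are numbered $1,\dots,p$ and know $p\ge2$ and $t\ge1$.
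They operate in synchronous rounds.
In a round, a processor may send messages to any processors, receive the messages sent to it in that round, compute locally, and perform one task.
A message may hold the sender's state.
An adaptive adversary crashes processors, and an arbitrary subset of the messages that a processor sends in the round of its crash is delivered.
A processor that has not crashed is \emph{live}, even if it has halted.
The \emph{$f$-bounded} adversary causes at most $f$ crashes, and the \emph{unbounded} adversary at most $p-1$.

\paragraph{Correctness and performance.}

Tasks may be performed in any order and any number of times.
An algorithm \emph{solves} \DA\ if, against the unbounded adversary, every task is performed and every processor halts or crashes.
It \emph{terminates} once all live processors have halted.
Work is the number of live processors summed over the rounds up to termination; in particular, a halted processor is charged until then.
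An algorithm is \emph{constructive} if its code can be computed deterministically in time polynomial in $p$ and~$t$.

Throughout, $n=t+2p$ and $L=\lceil\log_2n\rceil$.

\section{Graphs and Communication}
\label{sec:graphs}

We use the bipartite Ramanujan multigraphs of Marcus, Spielman and Srivastava, which Cohen showed how to compute.
We state the result in terms of biadjacency matrices.
Let $J$ be the $p\times p$ all-ones matrix, and let $\|\cdot\|$ be the spectral norm.

\begin{fact}[\cite{MSS,Cohen}]
\label{fact:ramanujan}
For integers $3\le d<p$, one can compute deterministically, in time polynomial in $p$, a $p\times p$ matrix $A$ of nonnegative integers with all row and column sums equal to $d$ and with $\|A-\frac dpJ\|\le2\sqrt{d-1}$.
\end{fact}

Fix an integer $k$ with $1\le k\le p$; it is the number of survivors that we plan for.
The \emph{overlay graph} has the processors as nodes and is given by symmetric weights $w(u,v)\ge0$.
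Nodes $u$ and $v$, possibly equal, are \emph{neighbors} if $w(u,v)>0$.
For a set $X$ of nodes, put $w(v,X)=\sum_{u\in X}w(v,u)$.
We choose the weights so that $w(v,X)$ is close to $|X|$ for most~$v$.

\begin{lemma}
\label{lem:overlay}
One can compute in polynomial time an overlay graph in which each node has $\cO((p/k)^2)$ neighbors and the following hold for every set $X$ and each $\theta\in\{k/4,k/2\}$.
\begin{enumerate}
\item[\rm(a)] If $|X|\le\theta-k/8$, then at most $|X|/24$ nodes $v$ have $w(v,X)\ge\theta$.
\item[\rm(b)] If $|X|\ge\theta+k/8$, then at most $k/24$ nodes $v$ have $w(v,X)<\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $d=\lceil6144\,(p/k)^2\rceil$.
If $d\ge p$, take $w=J$.
Otherwise take $w=\frac p{2d}(A+A^{T})$, with $A$ from Fact~\ref{fact:ramanujan}.
In both cases a node has at most $2d$ neighbors and $\|w-J\|\le2p/\sqrt d$.
Applying $w-J$ to the indicator vector of $X$ gives
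\[
\sum_v\bigl(w(v,X)-|X|\bigr)^2\le\frac{4p^2}{d}\,|X|\le\Bigl(\frac k8\Bigr)^2\,\frac{|X|}{24}\ .
\]
So $w(v,X)$ differs from $|X|$ by $k/8$ or more for at most $|X|/24$ nodes.
This proves~(a).
For~(b), apply the same estimate to a subset of $X$ of size $\min\{|X|,k\}$.
\end{proof}

\begin{lemma}
\label{lem:core}
Every set $S$ of at least $k$ nodes has a subset $C$, called its \emph{core}, such that:
\begin{enumerate}
\item[\rm(a)] $|C|\ge\frac34|S|$, and $w(v,C)\ge k/2$ for all $v\in C$;
\item[\rm(b)] from each $u\in C$, all but at most $k/24$ of the $p$ nodes can be reached by paths of length at most $L$ whose inner nodes lie in~$C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with $X=S$, and as long as some $v\in X$ has $w(v,X)<k/2$, delete it.
Let $C$ be the final set.
Suppose that at most $k/24$ nodes have been deleted so far, so that $|X|\ge5k/8$.
These nodes and the next one to be deleted all have $w(v,X)<k/2$, so by Lemma~\ref{lem:overlay}(b) they still number at most $k/24$.
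By induction $|C|\ge|S|-k/24$, which proves~(a).

Let $X_r$ be the ball of radius $r$ around $u$ in the subgraph induced by~$C$.
Every $v\in X_r$ has $w(v,X_{r+1})=w(v,C)\ge k/2$.
By Lemma~\ref{lem:overlay}(a), either $|X_{r+1}|>3k/8$ or $|X_{r+1}|\ge24|X_r|$.
Since $24^{L-1}\ge p$, we get $|X_{L-1}|>3k/8$.
By Lemma~\ref{lem:overlay}(b) with $\theta=k/4$, all but at most $k/24$ nodes have a neighbor in $X_{L-1}$.
\end{proof}

\section{Algorithm Design}
\label{sec:design}

\subsection{The generic procedure}

Procedure $\Bal(k,B)$ uses the overlay graph for $k$ and an integer batch size $B\ge L$.
It handles $n$ \emph{jobs}, arranged in three ordered lists:
\begin{enumerate}
\item the $t$ tasks;
\item for each processor $u$, the job of sending the signal \Done\ to $u$;
\item for each processor $u$, the job of sending the signal \Halt\ to $u$.
\end{enumerate}
Each job takes one round.
The procedure does not react to \Done; this signal is for use in Section~\ref{sec:effort}.

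Each processor holds a vector $x\in[0,1]^n$ with one \emph{entry} per job.
A processor may \emph{retire}.
It then takes no further part in the procedure, except that it halts once it has received \Halt, whether before or after retiring.
A live processor that has not retired is \emph{active}.
The procedure runs for $N$ \emph{phases}, where
\[
Q=\frac nB+pL\qquad\text{and}\qquad N=\Bigl\lfloor\frac{9Q}k\Bigr\rfloor+2\ .
\]
Figure~\ref{fig:phase} describes a phase.

\begin{figure}[ht]
\hrule\medskip
Before the first phase, $x_j=1$ for every job $j$.
A sender $u$ has weight $w(v,u)$.
\begin{description}
\item[Step 1: flooding ($L$ rounds).]
In each round, send $x$ to all neighbors.
Replace $x$ by the entrywise minimum of $x$ and the vectors received.

\item[Step 2: averaging ($2L$ rounds).]
In each round, send $x$ to all neighbors.
If the senders heard in this round have total weight less than $k/2$, retire.
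Otherwise, for each job $j$, set $x_j\leftarrow(\lo+\hi)/2$, where, among the values just received for~$j$,
\begin{itemize}
\item $\lo$ is the least such that the senders of values $\le\lo$ weigh at least $k/4$;
\item $\hi$ is the greatest such that the senders of values $\ge\hi$ weigh at least $k/4$.
\end{itemize}

\item[Step 3: working ($4B$ rounds).]
If $x$ is the zero vector, retire.

If some entry equals $1$, take the first list that has such an entry.
Let $s$ be the sum of the entries on this list, and let $s_j$ be their sum up to and including job~$j$.
Perform every job $j$ on this list that satisfies
\[
x_j=1\qquad\text{and}\qquad|s_j-vs/p|<2B\ .
\]

At the end of the step, set to $0$ all entries smaller than $1$ and the entries of the jobs just performed.
\end{description}
\hrule
\caption{One phase of $\Bal(k,B)$ at an active processor $v$.}
\label{fig:phase}
\end{figure}

The sums $s_j$ of jobs with $x_j=1$ are at least $1$ apart, so Step~3 selects at most $4B$ jobs and fits in its rounds.
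A phase therefore lasts $3L+4B\le7B$ rounds.
All entries are $0$ or $1$ when a phase begins, and a round of averaging adds one binary digit.
So a message has $\cO(n\log n)$ bits, as do the lists sent in~\cite{CGKS}.

\begin{lemma}
\label{lem:safe}
In any execution, if a processor holds $x_j<1$, then job $j$ has been performed.
The signal \Done\ is sent only after all tasks have been performed.
A processor halts only after every live processor has received \Done.
\end{lemma}

\begin{proof}
Minima and midpoints of ones are ones, so all entries for $j$ equal $1$ until somebody performs~$j$.
A processor works on a list only when its entries on the earlier lists are all below~$1$, and hence only after those lists are complete.
Halting requires a signal from the third list.
\end{proof}

\subsection{Approximate agreement}

Let $p_i$ be the number of processors live at the end of phase $i$, with $p_0=p$.
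Call phase $i$ \emph{sound} if $p_i\ge k$ and nobody retired in Step~3 of an earlier phase.
For a sound phase $i$, let $C_i$ be the core of the set of processors live at its end.

The members of $C_i$ are active from the start of the procedure through Step~2 of phase~$i$.
Indeed, none of them crashes or retires in a Step~3 during this time.
As long as all of them are active, each hears senders of weight at least $k/2$ in every round of averaging, by Lemma~\ref{lem:core}(a).
So none of them retires in a Step~2 either.

\begin{lemma}
\label{lem:agree}
After Step~2 of a sound phase $i$, the following hold for each job~$j$.
\begin{enumerate}
\item[\rm(a)] The entries $x_j$ of any two active processors differ by at most $1/n$.
\item[\rm(b)] If some member of $C_i$ began the phase with $x_j=0$, then every active processor has $x_j=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
An \emph{outlier} of an interval $I=[\alpha,\beta]$ is an active processor with $x_j\notin I$.
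Call $I$ \emph{good} if it has at most $k/8$ outliers.
Consider a round of Step~2 that starts with $I$ good, and let $X$ be the set of its outliers at that time.

By Lemma~\ref{lem:overlay}(a), all but at most $|X|/24$ processors $v$ have $w(v,X)<k/4$.
If such a $v$ stays active, then the senders of values outside $I$ weigh less than $k/4$, and the senders of values in $I$ weigh more than $k/4$.
Hence $\lo,\hi\in I$ at $v$, and its new entry lies in~$I$.
So the round divides the number of outliers by at least $24$, and
\begin{equation}
\label{eq:clean}
\text{a good interval has no outliers after $L$ or more further rounds of Step~2.}
\end{equation}

Next, let $\mu$ be a median of the entries $x_j$ in $C_i$ at the start of the same round.
At least $|C_i|/2\ge3k/8$ members of $C_i$ send a value $\le\mu$, at least $3k/8$ send a value $\ge\mu$, and all their messages arrive.
By Lemma~\ref{lem:overlay}(b), applied to these two sets, all but at most $2k/24$ of the processors that stay active have $\lo\le\mu\le\hi$.
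If also $\lo,\hi\in I$, then the new entry lies in
\[
I'=\Bigl[\frac{\alpha+\mu}2,\ \frac{\mu+\beta}2\Bigr]\ .
\]
So after the round $I'$ has at most $|X|/24+2k/24\le k/8$ outliers.
Thus $I'$ is good, and it is half as long as~$I$.

The interval $[0,1]$ is good when Step~2 starts.
After $L$ rounds, some interval of length $2^{-L}\le1/n$ is good, and \eqref{eq:clean} gives~(a).
In case~(b), Step~1 carries the value $0$ to all but at most $k/24$ active processors, by Lemma~\ref{lem:core}(b).
So $[0,0]$ is good when Step~2 starts, and \eqref{eq:clean} gives~(b).
\end{proof}

\subsection{Progress and termination}

Call a sound phase \emph{busy} if some active processor holds an entry $1$ after Step~2.
By Lemma~\ref{lem:agree}(a), no active processor then holds the zero vector, so nobody retires in Step~3 of a busy phase.

For a busy phase $i$, let $y_j$ be the largest entry $x_j$ of an active processor after Step~2.
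The \emph{current list} is the first list that has a job with $y_j=1$.
Let $\Phi_i$ be the sum of the $y_j$ over the current list, so that $1\le\Phi_i\le n$.
The active processors round all entries on earlier lists to $0$ in Step~3, and these entries then stay~$0$.
Hence the current list never moves back, and it changes at most twice.

\begin{lemma}
\label{lem:progress}
If phases $i-1$ and $i$ are busy and have the same current list, then
\[
\Phi_i\le\Phi_{i-1}-\frac{p_i}2\,\min\Bigl\{B,\frac{\Phi_{i-1}}p\Bigr\}\ .
\]
\end{lemma}

\begin{proof}
Let $R$ be the set of jobs on the current list for which every member of $C_i$ begins phase $i$ with entry~$1$.
Then $\Phi_i\le|R|$, by Lemma~\ref{lem:agree}(b).

From now on, all values are those held after Step~2 of phase $i-1$.
Put $\Phi=\Phi_{i-1}$ and $\ell=\min\{B,\Phi/p\}$.
Let $Y_j$ be the sum of the values $y$ on the current list up to and including job~$j$.
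For $j\in R$, every member of $C_i$ has $x_j=1$, and so $y_j=1$.
Therefore each of the two families
\[
(Y_j-1,\ Y_j]\quad\text{for }j\in R,
\qquad\qquad
(v\Phi/p-\ell,\ v\Phi/p]\quad\text{for }v\in C_i
\]
consists of disjoint subintervals of $(0,\Phi]$.

Suppose that the interval of $j$ meets the interval of~$v$.
Then $|Y_j-v\Phi/p|<\max\{1,\ell\}\le B$.
Processor $v$ has $x_j=1$ and no entry $1$ on an earlier list, so it works on the current list.
By Lemma~\ref{lem:agree}(a), its sums satisfy $0\le Y_j-s_j\le1$ and $0\le\Phi-s\le1$.
Hence $|s_j-vs/p|<B+1\le2B$.
So $v$ performs $j$ and sets $x_j$ to $0$, which contradicts $j\in R$.

All the intervals are thus disjoint, and $|R|+|C_i|\,\ell\le\Phi$.
It remains to recall that $|C_i|\ge p_i/2$.
\end{proof}

A \emph{processor-phase} is a pair consisting of a phase that begins before termination and a processor that is live when this phase begins.
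Each processor-phase costs at most $7B$ work.

\begin{proposition}
\label{prop:main}
Every execution of $\Bal(k,B)$ has $\cO(Q)$ processor-phases, and hence work $\cO(BQ)=\cO(n+pBL)$.
At its end, either all live processors have halted or fewer than $k$ processors are live.
\end{proposition}

\begin{proof}
Let $m\ge0$ be the largest number such that phases $1,\dots,m$ are all busy.
For $1\le i\le m$, put
\[
\Psi_i=\frac{\Phi_i}B+p\ln\Phi_i\ ,\qquad\text{so that}\quad0\le\Psi_i\le Q\ .
\]
Whenever Lemma~\ref{lem:progress} applies, $\Psi_{i-1}-\Psi_i\ge p_i/2$.
Indeed, neither term increases.
If the minimum in the lemma is $B$, then the first term drops by at least $p_i/2$.
Otherwise the second drops by at least $-p\ln(1-\frac{p_i}{2p})\ge p_i/2$.
So the numbers $p_i$ add up to at most $p+2Q$ over the phases with a given current list, and
\[
km\le\sum_{i=1}^mp_i\le3(p+2Q)\le9Q\ .
\]
In particular $m+2\le N$.

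If $p_{m+1}<k$, then fewer than $k$ processors are live at the end, and there are at most $p+9Q+kN=\cO(Q)$ processor-phases.

Otherwise phase $m+1$ is sound but not busy.
After its Step~2, the members of $C_{m+1}$ are active, and all entries of all active processors are below~$1$.
By Lemma~\ref{lem:safe} all jobs have been performed, so every live processor has received \Halt.
After Step~3, all active processors hold the zero vector.
They still hold it in phase $m+2$, so by the end of that phase every live processor has retired and halted.
There are at most $2p+9Q=\cO(Q)$ processor-phases.
\end{proof}

\section{An Algorithm Optimized for Work}
\label{sec:work}

Given $f<p$, the processors run $\Bal(p-f,L)$.
A live processor that has not halted by the end of the procedure then performs all $t$ tasks itself and halts.

\begin{theorem}
\label{thm:work}
For every known $f<p$, this is a constructive deterministic algorithm that solves \DA.
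Against the $f$-bounded adversary, it has
\[
\cW=\cO(t+p\log^2p)\qquad\text{and}\qquad\cM=\cO\Bigl(\Bigl(\frac p{p-f}\Bigr)^2\,\cW\Bigr)\ .
\]
\end{theorem}

\begin{proof}
The algorithm is constructive by Lemma~\ref{lem:overlay}.
Every processor halts or crashes, and by Lemma~\ref{lem:safe} none halts before all tasks have been performed.

With at most $f$ crashes, at least $p-f$ processors stay live.
By Proposition~\ref{prop:main}, the algorithm then terminates within the procedure, with work $\cO(n+pL^2)$.
If $t\le p^2$, then $L=\cO(\log p)$.
Otherwise $pL^2=\cO(\sqrt t\,\log^2t)=\cO(t)$.
Finally, a processor sends $\cO((p/(p-f))^2)$ messages in a round.
\end{proof}

\begin{corollary}
If at most $cp$ processors crash, for a known constant $0<c<1$, then \DA\ has a constructive deterministic solution with effort $\cO(t+p\log^2p)$.
\end{corollary}

\begin{proof}
Take $f=\lfloor cp\rfloor$ in Theorem~\ref{thm:work}.
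\end{proof}

\section{An Algorithm Optimized for Effort}
\label{sec:effort}

Let $k=\lceil p^{2/3}\rceil$ and $B=kL$.
The algorithm has three parts, each executed by the live processors that have not yet halted.
\begin{enumerate}
\item Run $\Bal(k,B)$.
\item Send a roll-call message to all $p$ processors, in one round.
\item Run $\Bal(1,B)$ from scratch, but send vectors only to processors heard in the roll call.
\end{enumerate}
Once Part~1 is over, the following rule takes precedence.
A processor that has ever received \Done\ spends its next round on a \emph{relay}: it sends \Done\ to all processors and halts.
The rule keeps halted processors from being charged for a long Part~3.

\begin{theorem}
\label{thm:effort}
This is a constructive deterministic algorithm that solves \DA\ with effort $\cO(t+p^{5/3}\log^2p)$ against the unbounded adversary.
In particular, its effort is $\cO(t+p^{1.77})$.
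\end{theorem}

\begin{proof}
The algorithm is constructive by Lemma~\ref{lem:overlay}.
By Lemma~\ref{lem:safe}, nobody receives \Done\ or halts before all tasks have been performed.

In Part~1, a processor has $\cO((p/k)^2)=\cO(k)$ neighbors, so it sends $\cO(kL+B)=\cO(B)$ messages per phase.
By Proposition~\ref{prop:main}, Part~1 has effort $\cO(BQ)$.

Suppose that the algorithm has not terminated by the end of Part~1.
Then fewer than $k$ processors are live, so the roll call and all relays use at most $2kp$ messages.
If some processor halted in Part~1, then every live processor has received \Done, by Lemma~\ref{lem:safe}, and the algorithm terminates in one more round.

Assume now that nobody halted in Part~1.
If a processor completes a relay, then the algorithm terminates by the end of the next round.
These two rounds and the roll call cost $\cO(k)$ work.
Before the first completed relay, every processor that starts a relay crashes during it.
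Up to that round, Part~3 is therefore an execution of $\Bal(1,B)$, because the omitted vectors were addressed to crashed processors.
A processor sends fewer than $k$ vectors per round, so it again sends $\cO(B)$ messages per phase.
By Proposition~\ref{prop:main}, this execution has effort $\cO(BQ)$.
If no relay interrupts it, then it ends with all live processors halted, since at least one processor is live.

The total effort is $\cO(BQ+kp)=\cO(n+p^{5/3}L^2)$.
If $t\le p^2$, then $L=\cO(\log p)$.
Otherwise $p^{5/3}L^2=\cO(t^{5/6}\log^2t)=\cO(t)$.
\end{proof}

\section{Conclusion and Discussion}
\label{sec:conclusion}

Dividing tasks by rank needs only ranks that agree to within one position, and $\cO(\log(p+t))$ rounds of averaging provide them.
This is enough for all three theorems of~\cite{CGKS}, and it makes their two nonconstructive bounds constructive.

The argument does not reach the effort $\cO(t+p^{1+\varepsilon})$ of~\cite{GKS}.
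Nor does it answer the question, posed in~\cite{CGKS}, of whether a constructive algorithm can have effort $\cO(t+p\,\mathrm{polylog}\,p)$ against the unbounded adversary.
Our exponent $5/3$ comes from balancing the overlay degree $(p/k)^2$ in Part~1 against the $k$ processors that may enter Part~3.

\end{document}
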